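# Uniqueness of the logarithmic negativity among trace-norm entanglement measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logarithmic negativity is computed by applying a linear map to a state and taking the logarithm of a trace norm. Wang and Wilde placed it at the end $\alpha=1$ of a family of $\alpha$-logarithmic negativities, whose other members require an optimization. They also proposed replacing the transpose by other maps. We determine how far this construction can go, assuming only monotonicity under local channels. First, a normalized entanglement measure that has the form $\log\|L(\rho)\|_1$ in every dimension, with $L$ linear and of any output size, is the logarithmic negativity. Second, for each $\alpha>1$ and all large $d$, every expression of this form differs from the $\alpha$-logarithmic negativity by at least $c_\alpha\log d$ on some $d\times d$ state. The order $\log d$ is optimal; the constant $c_\alpha>0$ is not explicit. Third, for every $\alpha\in[1,\infty]$, positive trace-preserving maps that give an entanglement measure across all dimensions in the Wang–Wilde construction give either zero or the $\alpha$-logarithmic negativity itself. An example shows that both uniqueness statements fail if only one dimension is considered.

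## I. Introduction

Few entanglement measures have a closed formula on mixed states. The best-known exception is the logarithmic negativity [2, 3],
$$E_N(\rho_{AB})=\log\|T_B(\rho_{AB})\|_1,$$
where $T_B$ is the partial transpose. Wang and Wilde [1] extended it to an increasing family $E_N^\alpha$, with $\alpha\in[1,\infty]$. The largest member is the $\kappa$-entanglement [4]. Its regularization is the exact entanglement cost under operations that completely preserve positivity of the partial transpose (PPT). That cost can be computed by semidefinite programming [5, 6].

This construction invites two improvements. The first, suggested in [1, Sec. VII], is to use other maps in place of the transpose, which might give simple measures of PPT entanglement. The second is to remove the optimization needed for $\alpha>1$. A larger linear map $L$ might satisfy $E_N^\alpha(\rho)\approx\log\|L(\rho)\|_1$. Convexity alone does not rule this out: for instance, $2^{E_N^\infty}$ is itself the restriction of a norm.

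*We show that neither improvement is possible for measures that are monotone under local channels between all finite dimensions.* There are three results.

1. If $\|L(\rho)\|_1$ is monotone under local channels on a $d\times d$ system, then it equals $a+b\|T_B(\rho)\|_1$ on all states with local ranks at most $d/2$ (Theorem 1).
2. Let $E$ be a normalized measure whose regularization exists and differs from $E_N$ at some state. Then every approximation of $E$ by $\log\|L(\rho)\|_1$ has worst-case error $\Omega(\log d)$ (Theorem 2). This applies to $E_N^\alpha$ for every $\alpha>1$.
3. For every $\alpha$, the only entanglement measures that the construction of [1, Sec. VII B] produces from positive trace-preserving maps are $0$ and $E_N^\alpha$ (Theorem 3).

In the first two results, $L$ need not be local, positive or Hermiticity preserving, and its output may be infinite-dimensional.

Trace norms of general linear maps were proposed as separability criteria in [7], and those obtained by permuting indices were classified in [8]. Rudolph showed that one of them, the realignment norm, can increase under local operations [9]. Theorem 1 extends this observation to all linear maps. The uniqueness theorem of [10] is of another kind, since it singles out the entropy of entanglement on pure states. Lower bounds are also known for describing the separable set by positive maps [11, 12] or semidefinite programs [13, 14]. They concern the detection of entanglement and do not apply to $E_N^\alpha$, which vanishes on all PPT states.

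Our proofs borrow two ideas from operator algebras. The passage from equality in a norm inequality to orthogonal supports, and then to a Jordan homomorphism, is modeled on Yeadon's description of isometries of noncommutative $L^p$ spaces [15]. The closure of trace norms under limits is the usual ultraproduct argument [16].

Section II gives the definitions, and Section III proves the lemmas on trace norms. Sections IV, V and VI contain the three theorems, and Section VI ends with the example. Section VII concludes.

## II. Entanglement measures and trace-norm functions

The systems $A$ and $B$ are finite-dimensional, and logarithms are to base two. We write $\pi$ for a maximally mixed state and $\Phi^d$ for a maximally entangled state of Schmidt rank $d$. A local channel is a product $\mathcal N_A\otimes\mathcal N_B$ of quantum channels.

**Definition 1.** An *entanglement measure* is a real function $E$ on bipartite states of all finite dimensions that does not increase under local channels. It is *normalized* if $E(\Phi^d)=\log d$ for all $d\geq1$.

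This is weaker than monotonicity under local operations and classical communication (LOCC). It implies invariance under local isometries and under appending a local ancilla.

For $\alpha\in[1,\infty]$ put $t=1-1/\alpha$. Following [1], define
$$\nu_\alpha(X\|\sigma)=\log\|\sigma^{-t/2}X\sigma^{-t/2}\|_\alpha,\qquad E_N^\alpha(\rho)=\inf_{\sigma\in\mathrm{PPT}}\nu_\alpha(T_B(\rho)\|\sigma).$$
Here $\nu_\alpha=+\infty$ unless $\operatorname{supp}X\subseteq\operatorname{supp}\sigma$, and the infimum is over PPT states. It is shown in [1] that $E_N^\alpha$ is nonnegative, normalized, subadditive and LOCC monotone. It is also shown there that $\nu_\alpha(X\|\sigma)\geq\log\|X\|_1$ for every state $\sigma$.

**Definition 2.** A *trace-norm function* on $AB$ is a function $f(X)=\|L(X)\|_1$, where $L$ is a linear map from the operators on $AB$ to the predual $\mathcal M_*$ of a von Neumann algebra $\mathcal M$, and $\|\cdot\|_1$ is the norm of $\mathcal M_*$.

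This includes maps into matrices of any size and into trace-class operators. We need general preduals in order to take limits.

We use density-operator notation. For $h\in\mathcal M_*$ and $x,y\in\mathcal M$, we write $xhy$ for the functional $z\mapsto h(yzx)$, and $\operatorname{Tr}h=h(1)$. The following facts are familiar for matrices and hold in general [17, Ch. III].

* **(F1)** We have $h\geq0$ if and only if $\operatorname{Tr}h=\|h\|_1$. For every $h$ there is a partial isometry $u$ with $\operatorname{Tr}[uh]=\|h\|_1$. If $e$ is a projection and $\|eh\|_1=\|h\|_1$, then $eh=h$.
* **(F2)** A Hermitian $h$ has a unique decomposition $h=h_+-h_-$ with $h_\pm\geq0$ and $\|h\|_1=\operatorname{Tr}h_++\operatorname{Tr}h_-$. The last condition holds exactly when $h_+$ and $h_-$ have orthogonal supports. The map $h\mapsto h_-$ is norm continuous.

## III. Properties of trace-norm functions

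**Lemma 1.** *Trace-norm functions are closed under nonnegative linear combinations, linear substitutions, pointwise limits of sequences, and averaging over local unitaries.*

**Proof.** Direct sums give linear combinations, and substitutions are immediate. Suppose that $\|L_k(X)\|_1\to f(X)$ for all $X$. Fix a free ultrafilter $\mathcal U$, and define a functional on the $C^*$-algebra $\mathcal A$ of bounded sequences $x_k\in\mathcal M_k$ by
$$L(X)\big((x_k)_k\big)=\lim_{\mathcal U}L_k(X)(x_k).$$
Its norm is $f(X)$, and $\mathcal A^*$ is the predual of the von Neumann algebra $\mathcal A^{**}$. Finally, a Haar average is a limit of finite averages. ∎

For the rest of this section, let $A$ and $B$ both be $\mathbb C^m\otimes\mathbb C^2$. We call the factor $\mathbb C^2$ the *spare qubit* of its party. A trace-norm function $f$ is *stable* if the following hold.

* **(a)** On states, $f$ is invariant under local unitaries.
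* **(b)** For either spare qubit and every state $Y$ of the remaining systems, $f(Y\otimes\tau)$ is the same for all states $\tau$ of that qubit.
* **(c)** On separable states, $f=1$.

**Lemma 2.** *A stable function can be written as $\|L(X)\|_1$ with $L(\sigma)\geq0$ for all separable $\sigma$. Such an $L$ preserves Hermiticity and trace.*

**Proof.** Start with any representing map $L$, and choose a partial isometry $u$ with $\operatorname{Tr}[uL(\pi)]=1$. On separable states, the affine function $\operatorname{Re}\operatorname{Tr}[uL(\sigma)]$ is at most one. It equals one at the interior point $\pi$, so it is identically one.

By (F1), $uL(\sigma)\geq0$ and $u^\dagger uL(\sigma)=L(\sigma)$. Separable states span all operators, so $\|uL(X)\|_1=\|L(X)\|_1$ for all $X$. Replace $L$ by $uL$. The last claim follows by linearity. ∎

Fix a stable $f$ and such an $L$. For projections $p$ on $A$ and $z\in\mathcal M$, we have
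$$zL(p\otimes I)=0\ \Longrightarrow\ zL(X)=L(X)z=0\quad\text{for all $X$ supported in $p\otimes I$.}\tag{1}$$
Indeed, these $X$ are spanned by products $a\otimes b$ with $0\leq a\leq p$ and $0\leq b\leq I$, and such products satisfy $0\leq L(a\otimes b)\leq L(p\otimes I)$.

For $X\geq0$, let $s(X)\in\mathcal M$ be the support projection of $L(X)_-$. Call a projection of rank $m$ on $A$ or $B$ a *half projection*.

**Lemma 3.** *(i) Let $U$ be a unitary on $A$, let $Y\geq0$ act on everything except the spare qubit of $A$, and put $X_i=U(Y\otimes|i\rangle\langle i|)U^\dagger$. Then*
$$s(X_0)\vee s(X_1)=s\big(U(Y\otimes I)U^\dagger\big).$$
*(ii) If $p$ is a half projection and $X\geq0$ is supported in $p\otimes I$, then $s(X)L(p^\perp\otimes I)=0$.*

**Proof.** Put $h_i=L(X_i)$. Properties (a) and (b) give $\|h_0+h_1\|_1=\|h_0\|_1+\|h_1\|_1$. By uniqueness in (F2),
$$(h_0+h_1)_\pm=(h_0)_\pm+(h_1)_\pm.$$
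This proves (i). It also shows that $(h_0)_-$ and $(h_1)_+$ have orthogonal supports, so
$$\operatorname{Tr}[s(X_0)L(X_1)]\leq0.\tag{2}$$

For (ii), write $X=X_0$ with $p=U(I\otimes|0\rangle\langle0|)U^\dagger$. Multiplying $U$ on the left by a unitary that acts only on the range of $p^\perp$ leaves $X_0$ unchanged. Averaging (2) over these unitaries gives
$$\operatorname{Tr}[s(X)L(p^\perp\otimes X_B)]\leq0,\qquad X_B=\operatorname{Tr}_AX.$$
If $X_B$ is invertible, then $L(p^\perp\otimes X_B)$ dominates a positive multiple of $L(p^\perp\otimes I)\geq0$, and (ii) follows.

In general, let $z$ be the support of $L(p^\perp\otimes I)$. We have just shown that $zL(X+\varepsilon p\otimes I)_-=0$ for every $\varepsilon>0$. Now let $\varepsilon\to0$ and use (F2). ∎

Call $X\geq0$ *small* if both of its marginals have rank at most $m$. Let $e$ be the join of the projections $s(X)$ over all small $X$. For a half projection $p$ on $A$, let $e_p$ be the join over the small $X$ supported in $p\otimes I$.

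**Lemma 4.** *For every half projection $p$, we have $e_pL(p^\perp\otimes I)=0$, $e_pe_{p^\perp}=0$ and $e_p+e_{p^\perp}=e$.*

**Proof.** The first identity follows from Lemma 3(ii). By (1), $e_p$ then annihilates $L(X)$, and hence $s(X)$, for every $X\geq0$ supported in $p^\perp\otimes I$. This gives the second identity.

For a unitary $U$ on $A$, put $e(U)=e_p+e_{p^\perp}$ with $p=U(I\otimes|0\rangle\langle0|)U^\dagger$. Clearly $e(UD)=e(U)$ whenever the unitary $D$ is block diagonal in the basis of the spare qubit. By Lemma 3(i),
$$e(U)=\bigvee_{Y\geq0,\ \operatorname{rank}Y_B\leq m}s\big(U(Y\otimes I)U^\dagger\big).$$
Hence $e(U(I\otimes w))=e(U)$ for every qubit unitary $w$.

These two kinds of unitaries generate the unitary group of $A$. Indeed, the cosine–sine decomposition writes any unitary as $D_1e^{i\Theta\otimes\sigma_y}D_2$, with $D_1,D_2$ block diagonal. The middle factor is conjugate, by some $I\otimes w$, to the block-diagonal unitary $e^{i\Theta\otimes\sigma_z}$.

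So $e(U)$ does not depend on $U$. It therefore dominates every $e_p$, and equals $e$. ∎

The same statements hold with $A$ and $B$ exchanged, and with the same projection $e$.

## IV. Uniqueness of the logarithmic negativity

We use two classical results. A unital positive map $J$ satisfies $J(a^2)\geq J(a)^2$ for Hermitian $a$ [18]. If equality always holds, so that $J$ is a Jordan homomorphism, then the von Neumann algebra generated by its range has a central projection $z$ such that $zJ$ is a $*$-homomorphism and $(1-z)J$ is a $*$-antihomomorphism [19].

**Proposition 1.** *For every stable $f$ there is $w\in[0,1]$ such that $f(\rho)=1-w+w\|T_B(\rho)\|_1$ for all small states $\rho$.*

**Proof.** Put $L_0(X)=eL(X)e$ and $G=L_0(I)$. By (1) with $p=I$, the projection $e$ lies under the support of $L(I)$. Thus $G$ is faithful on $e\mathcal Me$.

For small $X$ we have $s(X)\leq e$. So $L_0(X)=eL(X)_+e-L(X)_-$, and the two terms have orthogonal supports. Hence
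$$L_0(X)_-=L(X)_-\quad\text{for small }X.\tag{3}$$

We next find the structure of $L_0$. Lemma 4 and (1) show that $L_0(p\otimes b)$ is supported in $e_p$, and $L_0(p^\perp\otimes b)$ in $e_{p^\perp}$. Therefore
$$L_0(p\otimes b)=e_pL_0(I\otimes b)=L_0(I\otimes b)e_p.\tag{4}$$
Half projections span all operators on $A$. Since $e_pG=L_0(p\otimes I)$ and $G$ is faithful, the assignment $p\mapsto e_p$ extends to a unital, Hermiticity-preserving linear map $J_A$ into $e\mathcal Me$.

The map $J_A$ is positive. For $a\geq0$, evaluate the positive functional $J_A(a)G=L_0(a\otimes I)$ at the negative spectral projection of $J_A(a)$. This gives $\operatorname{Tr}[J_A(a)_-G]\leq0$, so $J_A(a)_-=0$.

It is also a Jordan homomorphism. For each state $\varphi$ of $e\mathcal Me$, the quadratic form $a\mapsto\varphi(J_A(a^2)-J_A(a)^2)$ on Hermitian operators is positive semidefinite. It vanishes at all half projections, so it vanishes on their span.

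Define $J_B$ in the same way. Equation (4) and its counterpart for $B$ show that the ranges of $J_A$ and $J_B$ commute with $G$, and that
$$L_0(a\otimes b)=J_A(a)J_B(b)G=J_B(b)J_A(a)G.$$
By faithfulness, the two ranges commute with each other. Write $L_0(X)=\theta(X)G$, where $\theta(a\otimes b)=J_A(a)J_B(b)$.

The central projections associated with $J_A$ and $J_B$ cut $e$ into four parts. On these parts, $\theta(X)$ is a $*$-representation applied to $X$, $T_A(X)$, $T_B(X)$ and $X^T$, respectively. The functional $G$ is a trace on the algebra generated by the two ranges. So it pulls back along the four representations to multiples $w_1,\dots,w_4\geq0$ of the matrix trace. Their sum is at most one, because $\operatorname{Tr}G\leq\operatorname{Tr}I$.

For Hermitian $X$, we have $L_0(X)_-=\theta(X)_-G$, since $\theta(X)$ commutes with $G$. For a state $\rho$, the first and fourth parts are positive, and $T_A(\rho)$ has the same spectrum as $T_B(\rho)$. With $w=w_2+w_3$, equation (3) gives, for small $\rho$,
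$$f(\rho)=1+2\operatorname{Tr}L(\rho)_-=1+2w\operatorname{Tr}T_B(\rho)_-=1-w+w\|T_B(\rho)\|_1.\qquad∎$$

**Theorem 1 (Uniqueness).** *Let $d\geq2$. Let $f$ be a trace-norm function on $\mathbb C^d\otimes\mathbb C^d$ that, on states, does not increase under local channels from this system to itself. Then there are $a,b\geq0$ such that*
$$f(\rho)=a+b\|T_B(\rho)\|_1$$
*for every state whose two marginals have rank at most $d/2$.*

**Proof.** Every state can be mapped to every product state by a local channel. So $f$ takes its minimum over states at all product states, and by convexity at all separable states. If this minimum is zero, then $f=0$. Otherwise rescale it to one.

Put $m=\lfloor d/2\rfloor$. The restriction of $f$ to local subspaces of dimension $2m$ is stable, because local channels can replace the state of a spare qubit by any other. Every state in the statement is locally unitarily equivalent to a small state on these subspaces. Apply Proposition 1. ∎

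**Corollary 1.** *Suppose that an entanglement measure $E$ is, in every dimension, the logarithm of a trace-norm function. Then $E(\rho)=\log(a+b\|T_B(\rho)\|_1)$ for constants $a,b\geq0$. If $E$ is normalized, then $E=E_N$.*

**Proof.** Embed a given state in a sufficiently large system and apply Theorem 1. For $d\geq4$, the constants are fixed by $a+b=2^{E(\Phi^1)}$ and $a+2b=2^{E(\Phi^2)}$. ∎

In particular, no such measure distinguishes a PPT entangled state from a separable one.

## V. A lower bound for trace-norm approximations

For an entanglement measure $E$, define
$$\delta_d(E)=\inf_f\ \sup_\rho\,|E(\rho)-\log f(\rho)|,$$
where $f$ ranges over trace-norm functions and $\rho$ over states on $\mathbb C^d\otimes\mathbb C^d$.

### A. The general bound

We first turn Proposition 1 into an inequality. Let $m$ be a power of two, and again let $A$ and $B$ be $\mathbb C^m\otimes\mathbb C^2$. Call a trace-norm function $g$ *admissible* if it is invariant under local unitaries and strictly positive on states.

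A *test* $\mathsf t$ consists of a choice of spare qubit and a state $Y$ of the remaining systems. Its defect is
$$\Delta_{\mathsf t}(g)=\log g(Y\otimes|0\rangle\langle0|)-\log g(Y\otimes\pi).$$
For admissible $g$ and every qubit state $\tau$, convexity and unitary invariance give
$$g(Y\otimes\pi)\leq g(Y\otimes\tau)\leq g(Y\otimes|0\rangle\langle0|).\tag{5}$$
In particular, defects are nonnegative.

**Lemma 5.** *Let $\rho,\omega$ be small states with $E_N(\rho)\leq E_N(\omega)$, and let $\eta>0$. There are an integer $N$ and tests $\mathsf t_1,\dots,\mathsf t_N$ such that every admissible $g$ satisfies*
$$\log g(\rho)-\log g(\omega)\leq\eta+N\sum_{r=1}^N\Delta_{\mathsf t_r}(g).$$

**Proof.** Let $\gamma(g)$ be the common value of $g$ on pure product states. These states span all operators, so $g(X)\leq C_0\gamma(g)\|X\|_1$ with $C_0$ depending only on $m$. Averaging over local unitaries shows that $g\geq g(\pi)$ on states.

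One can pass from $|0\cdots0\rangle$ to $\pi$ by making one qubit maximally mixed at a time. Up to a local permutation of qubits, each step is a test. The defects of these tests sum to $\log(\gamma(g)/g(\pi))$. Choose a dense sequence of tests that begins with them.

Suppose that the claim fails along this sequence for every $N$. Let $g_N$ be a counterexample with $g_N(\pi)=1$, and put $S_N=\sum_{r\leq N}\Delta_{\mathsf t_r}(g_N)$. For large $N$,
$$\eta+NS_N<\log g_N(\rho)-\log g_N(\omega)\leq\log C_0+S_N.$$
Hence $S_N\to0$ and $\gamma(g_N)\to1$.

The seminorms $g_N$ are therefore uniformly bounded, and a subsequence converges uniformly on compact sets. By Lemma 1, the limit $g$ is a trace-norm function. It satisfies (a). All its defects vanish by density, so (5) gives (b). It satisfies (c) because $\gamma(g)=g(\pi)=1$.

Proposition 1 now gives $g(\rho)\leq g(\omega)$. This contradicts $g(\rho)\geq2^\eta g(\omega)$. ∎

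The next step spreads an approximation error over $n$ copies of this system.

**Proposition 2.** *Let $m$ be a power of two, let $\rho,\omega$ be states on $\mathbb C^m\otimes\mathbb C^m$ with $E_N(\rho)\leq E_N(\omega)$, and let $\eta>0$. There is a constant $C$ such that*
$$E(\rho^{\otimes n})-E(\omega^{\otimes n})\leq\eta n+C\,\delta_d(E)$$
*for every entanglement measure $E$, every $n\geq1$ and every $d\geq(2m)^n$.*

**Proof.** Take $N$ and the tests from Lemma 5, applied to $\hat\rho=\rho\otimes|00\rangle\langle00|$ and $\hat\omega=\omega\otimes|00\rangle\langle00|$.

Suppose that $|E-\log f|\leq\delta$ on all $d\times d$ states. Restrict $f$ to local subspaces $(\mathbb C^m\otimes\mathbb C^2)^{\otimes n}$, and average it over their local unitaries. The result, again called $f$, is a trace-norm function that satisfies the same estimate.

For $i,j,k\in\{0,\dots,n-1\}$, define a state $R_{ijk}$ of the last $n-1$ copies as follows. The $m$-dimensional factors hold $i$ copies of $\rho$ and $n-1-i$ copies of $\omega$. Exactly $j$ spare qubits of $A$ and $k$ spare qubits of $B$ are maximally mixed, and the others are in the state $|0\rangle$. The functions
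$$g_{ijk}(X)=f(X\otimes R_{ijk})$$
on the first copy are admissible.

Let $\mathsf t$ be a test on $A$. Permuting the spare qubits of $A$ is a local unitary, so $\sum_j\Delta_{\mathsf t}(g_{ijk})$ telescopes. What remains is the difference of $\log f$ at two states that differ only in a local ancilla. The measure $E$ takes the same value on both, so
$$\sum_j\Delta_{\mathsf t}(g_{ijk})\leq2\delta.$$
For a test on $B$, the same holds for the sum over $k$. Permuting the $m$-dimensional factors gives, in the same way,
$$\sum_i\big[\log g_{ijk}(\hat\rho)-\log g_{ijk}(\hat\omega)\big]\geq E(\rho^{\otimes n})-E(\omega^{\otimes n})-2\delta.$$

Sum the inequality of Lemma 5 over $i,j,k$ and divide by $n^2$. This yields
$$E(\rho^{\otimes n})-E(\omega^{\otimes n})-2\delta\leq\eta n+2N^2\delta.$$
So $C=2N^2+2$ works. ∎

**Theorem 2 (Lower bound).** *Let $E$ be a normalized entanglement measure. Suppose that, for some state $\rho$, the limit $r=\lim_nE(\rho^{\otimes n})/n$ exists in $\mathbb R$ and differs from $E_N(\rho)$. Then there is $c>0$ such that $\delta_d(E)\geq c\log d$ for all sufficiently large $d$.*

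**Proof.** Suppose that $r>E_N(\rho)$, and choose positive integers $k,l$ with $E_N(\rho)<l/k<r$. Embed $\rho^{\otimes k}$ and $\Phi^{2^l}$ in a common local dimension $m$ that is a power of two. Since $E_N$ is additive, Proposition 2 applies to this pair. Take $\eta=(kr-l)/2$ and $n=\lfloor\log d/\log(2m)\rfloor$. Then
$$C\,\delta_d(E)\geq E(\rho^{\otimes kn})-ln-\eta n=\eta n-o(n).$$
If $r<E_N(\rho)$, note that $r\geq0$, choose $r<l/k<E_N(\rho)$, and exchange the roles of the two states. ∎

### B. Application to the $\alpha$-logarithmic negativity

All the $E_N^\alpha(\rho)$ coincide when $T_B(|T_B(\rho)|)\geq0$ [1]. We need a gap that survives regularization when this condition fails.

**Lemma 6.** *If $T_B(|T_B(\rho)|)\not\geq0$ and $\alpha\in(1,\infty]$, then $\lim_nE_N^\alpha(\rho^{\otimes n})/n>E_N(\rho)$.*

**Proof.** The limit exists by subadditivity. Put $X=T_B(\rho)$, and let $W>0$ satisfy $\|T_B(W)\|_\infty\leq1$. Let $\sigma$ be a PPT state whose support contains that of $X$. Then $\operatorname{Tr}[\sigma W]\leq1$.

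Hölder's inequality with exponents $2/t,\alpha,2/t$ gives
$$\|W^{t/2}XW^{t/2}\|_1\leq\Big(\operatorname{Tr}\big[(\sigma^{t/2}W^t\sigma^{t/2})^{1/t}\big]\Big)^t\,\|\sigma^{-t/2}X\sigma^{-t/2}\|_\alpha.$$
By the Araki–Lieb–Thirring inequality [20], the trace on the right is at most $\operatorname{Tr}[\sigma W]$. Applying this to $\rho^{\otimes n}$ and $W^{\otimes n}$, we obtain
$$E_N^\alpha(\rho^{\otimes n})\geq n\log\|W^{t/2}XW^{t/2}\|_1.$$

Choose a pure state $\psi$ with $\operatorname{Tr}[\psi\,T_B(|X|)]<0$, and take $W=I-\varepsilon T_B(\psi)$. For small $\varepsilon>0$, this $W$ satisfies the conditions above, and
$$\|W^{t/2}XW^{t/2}\|_1\geq\operatorname{Tr}[\operatorname{sgn}(X)W^{t/2}XW^{t/2}]=\|X\|_1-\varepsilon t\operatorname{Tr}[\psi\,T_B(|X|)]+O(\varepsilon^2)>\|X\|_1.\qquad∎$$

An example is the following two-qutrit state, of the type used in [5]:
$$7\rho=\sum_{i,j=1}^3|ii\rangle\langle jj|+\sum_{|i-j|=1}|ij\rangle\langle ij|.$$
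On the span of $|11\rangle,|22\rangle,|33\rangle$, the operator $7\,T_B(|T_B(\rho)|)$ has the matrix
$$\begin{pmatrix}1&1&0\\1&1&1\\0&1&1\end{pmatrix},$$
which has the eigenvalue $1-\sqrt2<0$. Thus Theorem 2 applies to $E_N^\alpha$. Teleportation and LOCC monotonicity give $0\leq E_N^\alpha\leq\log d$ on $d\times d$ states, and so we obtain the following.

**Corollary 2.** *For every $\alpha\in(1,\infty]$ there is $c_\alpha>0$ such that*
$$c_\alpha\log d\leq\delta_d(E_N^\alpha)\leq\log d$$
*for all sufficiently large $d$. In contrast, $\delta_d(E_N^1)=0$.*

The same argument applies to the regularization of $E_N^\infty$, which is the exact PPT entanglement cost. So the semidefinite programs of [5, 6] cannot be replaced by a trace-norm formula, even with an error of $o(\log d)$.

## VI. Other positive maps

### A. Uniqueness for every $\alpha$

For each $d$, let $P^{(d)}$ be a positive trace-preserving map on the $d\times d$ matrices. We drop the superscript when $d=\dim B$ is clear. The generalization proposed in [1, Sec. VII B] is
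$$E_P^\alpha(\rho)=\inf\big\{\nu_\alpha(P_B(\rho)\|\sigma):\ \sigma\text{ a state with }P_B(\sigma)\geq0\big\}.$$

This quantity is at least $\log\|P_B(\rho)\|_1\geq0$, with equality in the first bound for $\alpha=1$. For $\alpha>1$, the restriction of $\nu_\alpha$ to pairs of states is a positive multiple of the sandwiched Rényi divergence. That divergence is lower semicontinuous and vanishes only on equal states. It follows that $E_P^\alpha(\rho)=0$ exactly when $\rho$ belongs to
$$Z_d=\{X_{AB}\geq0:\ Q_B(X)\geq0\text{ for all }Q\in\mathcal Q\}.$$
Here $\mathcal Q=\{P\}$ for $\alpha=1$ and $\mathcal Q=\{P,P\circ P\}$ for $\alpha>1$. The system $A$ ranges over all finite dimensions.

**Lemma 7.** *Let $d\geq2$, and suppose that $Z_d$ is invariant under unitaries on $B$. Then $Z_d$ is defined by $X\geq0$ and finitely many conditions of the types*
$$\text{(I)}\ \ X\leq c\,X_A\otimes I\quad(c\geq1),\qquad\qquad\text{(II)}\ \ T_B(X)\geq-s\,X_A\otimes I\quad(s\geq0).$$
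*For each condition that occurs, some $Q\in\mathcal Q$ equals $b\mapsto c\operatorname{Tr}[b]I-b$ or $b\mapsto b^T+s\operatorname{Tr}[b]I$, respectively, up to a positive factor and a unitary conjugation of the output.*

**Proof.** We use the $C^*$-envelope of an operator system $\mathcal S$ [21, Ch. 15]. It is a quotient of the $C^*$-algebra generated by $\mathcal S$. The quotient map is a complete order embedding on $\mathcal S$, and every unital complete order automorphism of $\mathcal S$ extends uniquely to an automorphism of the envelope.

Let $\tilde Q=Q(I)^{-1/2}Q(\cdot)Q(I)^{-1/2}$, acting on the support of $Q(I)$. Take $\mathcal S$ to be the range of the map $b\mapsto b\oplus\bigoplus_{Q\in\mathcal Q}\tilde Q(b)$. Its envelope is a direct sum of matrix algebras. The corresponding unital positive maps $R_i$ are direct summands of the identity map or of the maps $\tilde Q$. Moreover, $X\in Z_d$ if and only if $(R_i)_B(X)\geq0$ for all $i$.

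By assumption, $SU(d)$ acts on $\mathcal S$ by unital complete order automorphisms, and hence it acts continuously on the envelope. Being connected, it preserves each summand. Being simply connected, it acts on each summand through a unitary representation.

These representations have dimension at most $d$, so each is trivial, the defining representation, or its conjugate. In the trivial case, $R_i(b)=\operatorname{Tr}[b]I/d$. In the other cases, covariance gives, in a suitable basis,
$$R_i(b)=xb+(1-x)\operatorname{Tr}[b]\frac Id\qquad\text{or}\qquad R_i(b)=xb^T+(1-x)\operatorname{Tr}[b]\frac Id.$$
Positivity requires $-1/(d-1)\leq x\leq1$.

Completely positive maps impose no condition beyond $X\geq0$, so we discard them. What remains is of the first form with $x<0$, which gives (I), or of the second form with $x>0$, which gives (II).

Such an $R_i$ has output dimension $d$, so it is the whole of some $\tilde Q$. Thus $Q=MR_i(\cdot)M^\dagger$ with $M$ invertible. Trace preservation gives $R_i^\dagger(M^\dagger M)=I=R_i^\dagger(I)$. The map $R_i^\dagger$ is injective because $x\neq0$, so $M$ is unitary. ∎

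**Theorem 3.** *Let $\alpha\in[1,\infty]$, and let $(P^{(d)})_{d\geq1}$ be positive trace-preserving maps. If $E_P^\alpha$ is an entanglement measure, then one of the following holds.*

1. *Every $P^{(d)}$ is completely positive, and $E_P^\alpha=0$.*
2. *Every $P^{(d)}$ has the form $b\mapsto U_db^TU_d^\dagger$ with $U_d$ unitary, and $E_P^\alpha=E_N^\alpha$.*

**Proof.** If all the maps are completely positive, then every state lies in the zero set. So suppose that $P^{(m)}$ is not completely positive, and take a state $\rho\notin Z_m$. Local channels preserve the zero sets, so Lemma 7 applies in every dimension.

We first identify the zero sets. For $l\geq m$, append to $B$ a maximally mixed ancilla $\pi$ of dimension $l$. Then $\rho\otimes\pi\notin Z_{ml}$. Every state with $\dim B=m$ satisfies
$$\rho\leq m\,\rho_A\otimes I,\qquad T_B(\rho)\geq-\rho_A\otimes I,$$
because the corresponding maps on $B$ are completely positive. Thus $\rho\otimes\pi$ satisfies every condition (I), and every condition (II) with $s\geq1/l$. Hence $Z_{ml}$ has a defining condition (II) with $s<1/l$.

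Any element of $Z_d$ embeds in $Z_{ml}$ for all large $l$, and so it is PPT. Conversely, PPT operators satisfy (II), and they satisfy (I) by the reduction criterion [22]. Therefore $Z_d$ is the PPT cone for every $d$.

We now identify the maps. Fix $d\geq2$, let $F$ be the swap operator, and take $X=I-\gamma F$ with $\gamma$ slightly larger than $1/d$. This operator is positive but not PPT. It satisfies any finite set of conditions (II) with $s>0$, and of conditions (I) with $c(d-1)>1$, provided $\gamma$ is close enough to $1/d$.

So a condition with $s=0$ must occur, unless $d=2$ and a condition with $c=1$ occurs. In the latter case, $\operatorname{Tr}[b]I-b=\sigma_yb^T\sigma_y$. In both cases, Lemma 7 shows that $P$ or $P\circ P$ has the form $b\mapsto Ub^TU^\dagger$.

If $P\circ P$ had this form, then $P$ would have a positive inverse and would be an affine bijection of the state space. By the Kadison–Wigner theorem, $P$ would be a unitary or antiunitary conjugation. Then $P\circ P$ would be completely positive, a contradiction.

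Thus $P(b)=Ub^TU^\dagger$. The equality $E_P^\alpha=E_N^\alpha$ follows because the PPT states are invariant under local unitaries. ∎

### B. No uniqueness in a single dimension

The rank restriction in Theorem 1 cannot be removed. The same example shows that Corollary 1 and Theorem 3 (at $\alpha=1$) fail when only one dimension is considered.

**Proposition 3.** *Let $d\geq2$ and $c=d-\frac13$. Put $R(b)=c\operatorname{Tr}[b]I-b$ and $P=R/(cd-1)$. Then $P$ is positive and trace preserving, and $\|P_B(\rho)\|_1$ does not increase under local channels that keep $\dim B=d$. This function exceeds one on $\Phi^d$ and equals one on some states that are not PPT.*

**Proof.** Positivity and trace preservation are immediate. The operator $R_B(\Phi^d)$ has the eigenvalue $c/d-1<0$. On the other hand, $R_B(I-\gamma F)\geq0$ for $\gamma$ slightly larger than $1/d$. Monotonicity under channels on $A$ follows from contractivity of the trace norm.

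Let $\mathcal N$ be a channel on $B$. It suffices to find a completely positive trace-nonincreasing map $\mathcal N'$ such that $R\circ\mathcal N-\mathcal N'\circ R$ is completely positive. Indeed, this implies
$$\operatorname{Tr}\big[R_B\mathcal N(\rho)\big]_-\leq\operatorname{Tr}\big[\mathcal N'R_B(\rho)\big]_-\leq\operatorname{Tr}\big[R_B(\rho)\big]_-.$$
Let $\Omega$ and $\Omega'$ be the Choi operators of $\mathcal N$ and $\mathcal N'$, normalized so that $\operatorname{Tr}\Omega=d$. The required condition is
$$c\,I\otimes(I-\mathcal N'(I))\geq\Omega-\Omega'.\tag{6}$$

If $\|\Omega\|_\infty\leq c$, take $\mathcal N'=0$. If $\mathcal N$ is unitary, take $\mathcal N'=\mathcal N$.

Otherwise the largest eigenvalue of $\Omega$ is $d-\varepsilon$ with $0<\varepsilon<\frac13$. Write the corresponding spectral term as $|K\rangle\langle K|$, where $|K\rangle=\sum_i|i\rangle\otimes K|i\rangle$ and $K$ is a Kraus operator of $\mathcal N$. The rest of $\Omega$ is orthogonal to $|K\rangle$ and has trace $\varepsilon$, so
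$$\Omega\leq\varepsilon I+(1-\varepsilon/d)|K\rangle\langle K|.$$
Take $\mathcal N'=(1-\varepsilon)K(\cdot)K^\dagger$. Then (6) follows from
$$I\otimes\big[(c-\varepsilon)I-c(1-\varepsilon)KK^\dagger\big]\geq\varepsilon(1-1/d)|K\rangle\langle K|.$$

The eigenvalues $x_i$ of $KK^\dagger$ satisfy $x_i\leq1$ and $\sum_i(1-x_i)=\varepsilon$. The left side of the last inequality is therefore positive definite, and the inequality is equivalent to
$$\sum_{i=1}^d\frac{\varepsilon x_i}{c-\varepsilon-c(1-\varepsilon)x_i}\leq\frac d{d-1}.$$
The sum is convex in $x$, so it is largest at the vertex $(1,\dots,1,1-\varepsilon)$. There it equals
$$\frac{d-1}{c-1}+\frac{1-\varepsilon}{2c-1-c\varepsilon}\leq1+\frac1{3d-4}+\frac1{2c-1}\leq1+\frac1{d-1}.\qquad∎$$

## VII. Conclusion

Among normalized entanglement measures defined in all dimensions, only the logarithmic negativity is the logarithm of the trace norm of a linear function of the state. For each $\alpha>1$, the best approximation of this kind to the $\alpha$-logarithmic negativity has worst-case error $\Theta(\log d)$. Within the construction of Wang and Wilde, no other family of positive trace-preserving maps gives a new entanglement measure, for any $\alpha$.

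Two quantitative questions remain. The constant $c_\alpha$ comes from the compactness argument in Lemma 5, and we have no explicit value for it. We also do not know the largest local rank for which the conclusion of Theorem 1 holds. By Theorem 1 and Proposition 3, it lies between $\lfloor d/2\rfloor$ and $d-1$.
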